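# The order of the mixing time for an image restoration model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs sampler for the image restoration model of A. Gibbs (2004), with $N$ pixels, smoothing parameter $\gamma\ge 1$ and noise level $\sigma$. For large two-dimensional images we show that the total variation mixing time, for the worst data, is within absolute constant factors of
$$\left(1+\min\left\{\gamma^2\sigma^2,\ \gamma^{3/4}e^{\gamma\sqrt{\pi/2}}\right\}\right)N\log N ,$$
and we find the corresponding formula in every higher dimension. The proof rests on a correlation inequality: observations of single pixels with log-concave likelihoods never increase the covariance of two pixels. We also determine, up to constant factors, the mass of the lattice free field between two hard walls.

## 1. Introduction

In the model of A. L. Gibbs [12], an image is a vector $x\in[0,1]^N$ indexed by the vertices of a connected graph, with $N\ge2$. Let $E$ be the edge set, $n_i$ the degree of pixel $i$, and $n_{max}$ the largest degree. The prior penalizes differences between neighbours with strength $\gamma$. Each pixel is observed with independent $Normal(0,\sigma^2)$ error, so data $y\in\mathbb R^N$ lead to the posterior density
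$$\pi(x)\propto\exp\Big\{-\frac1{2\sigma^2}\sum_i(x_i-y_i)^2-\frac{\gamma^2}2\sum_{\{i,j\}\in E}(x_i-x_j)^2\Big\},\qquad x\in[0,1]^N. \tag{1.1}$$
We allow $\sigma=\infty$, which gives the prior. The Gibbs sampler has kernel $P=N^{-1}\sum_iP_i$, where $P_i$ redraws pixel $i$ from its conditional law. Let $t_{mix}(\epsilon)$ be the least $t$ such that $d_{TV}(P^t(x,\cdot),\pi)\le\epsilon$ for all $x$.

Gibbs proved a contraction in a Wasserstein metric, and Jovanovski converted it to total variation. In simplified form the outcome is as follows.

**Theorem 1** ([12, 13]). *There are an absolute constant $C$ and a constant $C'$, depending on $\gamma,\sigma,n_{max}$ and $\max_i|y_i|$, such that*
$$t_{mix}(\epsilon)\le C\,(1+n_{max}\gamma^2\sigma^2)\,N\,\big(\log(N/\epsilon)+C'\big).$$

The coefficient $1+n_{max}\gamma^2\sigma^2$ is a condition number of the quadratic form in (1.1). The general theorem of Ascolani, Lavenant and Zanella [2] for log-concave targets gives the same coefficient. It diverges as the data become less informative, and it makes no use of the constraint $x_i\in[0,1]$.

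Without that constraint the sampler for the massless free field does slow down as the lattice grows [11, 7]. With it, a theorem of Klartag [14] gives a dimension-free logarithmic Sobolev inequality for the prior, with constant $e^{O(\gamma^2)}$. Our aim is to find the true dependence of the mixing time on $\gamma$ and $\sigma$.

Write $\pi_{grey}$ for (1.1) with $y\equiv\frac12$. We treat all targets of the form
$$\pi(x)\propto e^{-\sum_iV_i(x_i)}\,\pi_{grey}(x),\qquad V_i:(0,1)\to\mathbb R\text{ convex}. \tag{1.2}$$
Affine $V_i$ give (1.1) for every $y$. With $\sigma=\infty$, (1.2) also covers other log-concave noise, such as Laplace or Poisson noise, and missing pixels.

For $d\ge3$, let $g=g_d$ be the diagonal entry of the inverse of the graph Laplacian of $\mathbb Z^d$. Define
$$\Xi=\Xi(\gamma):=\begin{cases}\gamma^{3/4}\,e^{\gamma\sqrt{\pi/2}},& d=2,\\[2pt] \gamma^{-1}\,e^{\gamma^2/(8g)},& d\ge3.\end{cases}$$
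In statements about lattices, $c$ and $C$ are positive constants depending only on $d$, and $a\asymp b$ means $cb\le a\le Cb$. Our main result is

**Theorem 2.** *Let the graph be $\{1,\dots,n\}^d$ with nearest-neighbour edges, where $d\ge2$. Let $\gamma\ge1$, $\sigma\in(0,\infty]$ and $T:=1+\min\{\gamma^2\sigma^2,\Xi\}$. If $n\ge C\,\Xi^C$, then*
$$t_{mix}(1/4)\le C\,TN\log N\quad\text{for every target (1.2),}$$
$$t_{mix}(1/4)\ge c\,TN\log N\quad\text{for }\pi_{grey}.$$

Thus the coefficient in Theorem 1 has the right order until it reaches $\Xi$. Beyond that point the constraint sets the worst-case rate.

The upper bound comes from a result valid on every graph. Set
$$h:=\gamma\left(x-\tfrac12\right),\qquad \ell:=\gamma/2,\qquad \kappa:=(\gamma\sigma)^{-2},$$
and let $\Delta$ be the positive semidefinite graph Laplacian. Under $\pi_{grey}$, the vector $h$ has density proportional to $\exp\{-\frac12h^T(\Delta+\kappa I)h\}$ on $[-\ell,\ell]^N$. Let $\Gamma$ be its covariance matrix, let $D:=\mathrm{diag}(n_i+\kappa)$, and put
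$$\tau:=\max\left\{1,\ \|D^{1/2}\Gamma D^{1/2}\|\right\},$$
where $\|\cdot\|$ is the operator norm. We denote relative entropy by $H(\cdot|\cdot)$.

**Theorem 3.** *On any connected graph, every target (1.2) satisfies $0\le \mathrm{Cov}_\pi(h_i,h_j)\le\Gamma_{ij}$ for all $i,j$. Moreover, for every probability measure $\mu$,*
$$H(\mu P|\pi)\le\Big(1-\frac1{2e\tau N}\Big)H(\mu|\pi), \tag{1.3}$$
*and*
$$t_{mix}(\epsilon)\le\Big\lceil N\log\frac{2N}\epsilon\Big\rceil+\Big\lceil 2e\tau N\log_+\frac{2\gamma^2|E|}{\epsilon^2}\Big\rceil. \tag{1.4}$$
*For $\pi_{grey}$, the spectral gap of $P$ is at most $1/(\tau N)$.*

So the uniformly grey observation has the slowest rate of convergence, up to an absolute constant.

The prior is also known as the free field between two hard walls. Let $\Gamma^B$ be the covariance of the zero-boundary free field on a box $B\subset\mathbb Z^d$, conditioned to take values in $[-\ell,\ell]$. Let $\Gamma^\infty$ be its limit as $B\uparrow\mathbb Z^d$. The *mass* is
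$$\mathfrak m(\ell):=\liminf_{|j|\to\infty}\ -\frac{\log\Gamma^\infty_{0j}}{|j|_\infty}.$$
Bricmont, El Mellouki and Fröhlich [6] found the order of $\log \mathfrak m(\ell)$, and Sakagawa [18, 19] identified its leading term. We obtain the order of the mass itself.

**Theorem 4.** *For $\ell\ge C$ we have $\mathfrak m(\ell)\asymp\Xi(2\ell)^{-1/2}$. That is,*
$$\mathfrak m(\ell)\asymp\ell^{-3/8}e^{-\ell\sqrt{\pi/2}}\quad(d=2),\qquad \mathfrak m(\ell)\asymp\ell^{1/2}e^{-\ell^2/(4g)}\quad(d\ge3).$$

Section 2 proves the correlation inequality and Section 3 proves Theorem 3. Section 4 estimates $\Gamma$ on lattices. Section 5 proves Theorems 2 and 4, and ends with a comment on the method.

## 2. From arbitrary data to the grey image

Between vectors or matrices, $\le$ is meant entrywise, while $\preceq$ is the order of quadratic forms. We use three classical facts.

* (FKG) Under a density proportional to $\exp\{-\frac12h^TAh-\sum_iU_i(h_i)\}$ with $A_{ij}\le0$ for $i\ne j$, increasing functions are positively correlated.
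* (Prékopa) Marginals of log-concave densities are log-concave.
* (Brascamp–Lieb [5]) Under a density $e^{-U_0-U_1}$ on a convex set, with $\nabla^2U_0\succ0$ and $U_1$ convex, $\mathrm{Var}(f)\le\mathbb E[\nabla f^T(\nabla^2U_0)^{-1}\nabla f]$.

For Ising spins and affine $V_i$, the next lemma is the inequality of Ding, Song and Sun [9], and we borrow the shape of their induction. Approximation by sums of Ising spins cannot transfer it to our model, because truncated Gaussians do not in general have the Lee–Yang property [17]. We use instead a two-point maximum principle of the kind found in Andrews and Clutterbuck [1]. The condition on $W_i$ comes from Ellis, Monroe and Newman [10]. The case of affine $V_i$ may have been noticed elsewhere, and we claim no priority for it.

**Lemma 5.** *Let $A\succ0$ have nonpositive off-diagonal entries. Let $W_i,V_i$ be convex $C^2$ functions on $\mathbb R$ with bounded second derivatives. Suppose that $W_i$ is even and $W_i''$ is nondecreasing on $[0,\infty)$. Let $m^V(b)$ be the mean of the density proportional to*
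$$\exp\Big\{-\tfrac12h^TAh-\sum_i(W_i+V_i)(h_i)+b\cdot h\Big\}. \tag{2.1}$$
*Then $m^V(b)-m^V(-b)\le2m^0(b)$ for every $b\ge0$.*

*Proof.* We induct on $N$ and, for given $N$, on the number of nonzero entries of $b$. The statement is proved for all $A,W,V$ at once. If $b=0$, both sides vanish.

Otherwise choose $k$ with $b_k>0$ and put $b':=b-b_ke_k$. Choose $R$ so large that $A':=A-R^{-1}e_ke_k^T\succ0$. Let $\mu_+,\mu_-,\mu_0$ be the measures (2.1) with matrix $A'$ and with $(V,b)$ replaced by $(V,b')$, $(V,-b')$ and $(0,b')$ respectively.

For $\alpha\in\{+,-,0\}$, let $\rho_\alpha$ be the density of $h_k$ under $\mu_\alpha$. It is log-concave. For $t>0$, let $\mu_\alpha^{t,x}$ be $\mu_\alpha$ reweighted by $e^{-(h_k-x)^2/2t}$, and let $\mu_\alpha^{0,x}$ be $\mu_\alpha$ conditioned on $h_k=x$. With $\varphi_t$ the $Normal(0,t)$ density, define
$$f^j_\alpha(t,x):=\mu_\alpha^{t,x}[h_j],\qquad u_\alpha(t,x):=\partial_x\log(\rho_\alpha*\varphi_t)(x).$$
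Writing $J_j:=-A_{jk}\ge0$ for $j\ne k$, we have
$$u_\alpha(t,x)=\frac{f^k_\alpha(t,x)-x}{t}\qquad(t>0), \tag{2.2}$$
$$u_\alpha(0,x)=-A'_{kk}x-W_k'(x)-\mathbf 1_{\alpha\ne0}V_k'(x)+\sum_{j\ne k}J_jf^j_\alpha(0,x). \tag{2.3}$$

The functions $f^j_\alpha(0,\cdot)$ are nondecreasing by FKG and Lipschitz by Brascamp–Lieb. Hence $u_\alpha(0,\cdot)$ is Lipschitz, and it is nonincreasing by log-concavity.

Let $F_\alpha$ stand for either $f^j_\alpha$ or $u_\alpha$. In both cases
$$F_\alpha(t,\cdot)=\frac{(F_\alpha(0,\cdot)\rho_\alpha)*\varphi_t}{\rho_\alpha*\varphi_t}.$$
So $F_\alpha$ is continuous on $[0,R]\times\mathbb R$, and for $t>0$ it is smooth and satisfies
$$\partial_tF_\alpha=\tfrac12F_\alpha''+u_\alpha F_\alpha',\qquad F_\alpha'(t,x)=t^{-1}\,\mathrm{Cov}_{\mu_\alpha^{t,x}}\big(F_\alpha(0,h_k),h_k\big).$$
The variance of $h_k$ under $\mu_\alpha^{t,x}$ is at most $t$, so $F_\alpha'$ is bounded uniformly in $t$. The second formula also shows that $(f^j_\alpha)'\ge0$ and $u_\alpha'\le0$.

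For $w\in\mathbb R$ and $z\ge0$ set
$$q[F](t,w,z):=F_+(t,w+z)-F_-(t,w-z)-2F_0(t,z).$$
With $u_\pm$ evaluated at $(t,w\pm z)$, direct differentiation gives
$$(\partial_t-\mathcal L)\,q[F]=F_0'(t,z)\,q[u],\qquad \mathcal L:=\tfrac12\partial_z^2+\frac{u_++u_-}2\,\partial_w+\frac{u_+-u_-}2\,\partial_z. \tag{2.4}$$

We claim that $q[f^j]\le0$ and $q[u]\le0$ when $z=0$ or $t=0$.

Suppose $z=0$ and $t>0$. The three measures have the common matrix $A'+t^{-1}e_ke_k^T$ and the fields $b',-b',b'$, once the term $-wh_k/t$ is absorbed into $V_k$. Since $b'$ has fewer nonzero entries than $b$, we get $q[f^j]\le0$. By (2.2), $q[u]=q[f^k]/t\le0$.

Suppose $t=0$. The coordinates other than $k$ have the fields $b'+zJ$, $-(b'+zJ)$ and $b'+zJ$, once the terms $-wJ_jh_j$ are absorbed into $V$. Induction on $N$ gives $q[f^j]\le0$ for $j\neq k$, and $q[f^k]=0$. Among intervals of length $2z$, the integral of $W_k''$ is smallest on $[-z,z]$. Therefore
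$$(W_k+V_k)'(w+z)-(W_k+V_k)'(w-z)\ge2W_k'(z),$$
and (2.3) gives $q[u]\le0$. This proves the claim. When $N=1$ there are no other coordinates, so no separate base case is needed.

The coefficients of $\mathcal L$ and the functions $q[F]$ grow at most linearly. For large $\lambda$, the function $\beta:=e^{\lambda t}(1+w^2+z^2)$ therefore satisfies $(\partial_t-\mathcal L)\beta>0$. If $q[F]$ is positive somewhere, then for small $\delta>0$ the function $q[F]-\delta\beta$ attains a positive maximum at a point with $0<t\le R$ and $z>0$. At that point $q[F]>0$ and $(\partial_t-\mathcal L)q[F]>0$.

For $F=u$ this contradicts (2.4), since $u_0'\le0$. Hence $q[u]\le0$ everywhere. For $F=f^j$ it then contradicts (2.4) again, since $(f_0^j)'\ge0$. Thus $q[f^j]\le0$ everywhere, and at $(t,w,z)=(R,0,Rb_k)$ this is the $j$th coordinate of the assertion. $\square$

**Lemma 6.** *Let $A\succeq0$ have nonpositive off-diagonal entries and let $\ell_i\in(0,\infty]$. Assume that $A\succ0$ or that all $\ell_i$ are finite. Let $\nu\propto e^{-h^TAh/2}$ on $\prod_i(-\ell_i,\ell_i)$. Let $\nu^V\propto e^{-\sum_iV_i(h_i)}\nu$, where each $V_i:\mathbb R\to(-\infty,\infty]$ is convex and finite on a nonempty open subinterval of $(-\ell_i,\ell_i)$. Then*
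$$0\le\mathrm{Cov}(\nu^V)\le\mathrm{Cov}(\nu),\qquad\text{and hence}\qquad\|\mathrm{Cov}(\nu^V)\|\le\|\mathrm{Cov}(\nu)\|.$$
*The same holds if $\nu^V$ is replaced by $\nu$ conditioned on some coordinates being zero.*

*Proof.* The lower bound is FKG. In the setting of Lemma 5, the upper bound follows by taking $b=\delta e_j$, dividing by $2\delta$ and letting $\delta\downarrow0$.

Apply this with the matrix $A+r^{-1}I$, with $W_i(0)=W_i'(0)=0$ and $W_i''(s)=r\min\{1,(|s|-\ell_i)_+\}$, and with mollified Moreau envelopes of the $V_i$. These envelopes can be chosen to converge almost everywhere as $r\to\infty$ and to have a common affine minorant. Dominated convergence gives the claim.

The norm bound holds because the entries are nonnegative. For the last statement, take $V_i(s)=rs^2$ at the conditioned sites and let $r\to\infty$. $\square$

We record one standard implication. Suppose a bounded function $f$ has variance at most $\lambda$ under every measure proportional to $e^{sf}\nu$, $s\in\mathbb R$. Then $\log\nu[e^{s(f-\nu[f])}]\le\lambda s^2/2$, and the variational formula for entropy gives
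$$(\mu[f]-\nu[f])^2\le2\lambda H(\mu|\nu)\qquad\text{for all }\mu. \tag{2.5}$$

## 3. From covariance to $d_{TV}$

For $H(\mu|\pi)<\infty$, let
$$\mathcal D(\mu|\pi):=\sum_i\big[H(\mu|\pi)-H(\mu P_i|\pi)\big].$$
The $i$th term is the $\mu$-average of the relative entropy between the two conditional laws of coordinate $i$ given the others. The next lemma is a case of the theorem of [2]. We recall their argument to show that it allows hard constraints.

**Lemma 7** ([2]). *Let $\pi\propto e^{-U}$ on a bounded box, where $U(\xi)=\frac12\xi^TQ\xi+\sum_iU_i(\xi_i)$, $Q\succeq I$, $Q_{ii}=2$, and each $U_i$ is convex. Then $H(\mu|\pi)\le2\mathcal D(\mu|\pi)$.*

*Proof.* Let $\Phi$ be the increasing triangular (Knothe) map from $\mu$ to $\pi$. Put $v:=\Phi(\xi)-\xi$ and $\Phi^i(\xi):=\xi+\frac12v_ie_i$. The map $\Phi^i$ stays in the box and is strictly increasing in $\xi_i$. By convexity,
$$\sum_i[U(\Phi^i)-U]\le\tfrac12v^TQ\xi+\tfrac14|v|^2+\tfrac12\sum_i[U_i(\Phi_i)-U_i(\xi_i)]\le\tfrac12[U(\Phi)-U].$$
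The Jacobians satisfy $\log\frac{1+\partial_i\Phi_i}2\ge\frac12\log\partial_i\Phi_i$. The change of variables formula now gives
$$\sum_i\big[H(\Phi^i_\#\mu|\pi)-H(\mu|\pi)\big]\le\tfrac12\big[H(\Phi_\#\mu|\pi)-H(\mu|\pi)\big]=-\tfrac12H(\mu|\pi).$$
Finally $H(\mu P_i|\pi)\le H(\Phi^i_\#\mu|\pi)$, because $\mu P_i$ minimizes $H(\cdot|\pi)$ among measures that agree with $\mu$ on the coordinates other than $i$. $\square$

To handle a deterministic start, we use an entropy version of the one-shot coupling in [13].

**Lemma 8.** *Let $\pi$ be as in (1.2), and let $i_1,\dots,i_M$ be a sequence containing every pixel. Then $H(\delta_xP_{i_1}\cdots P_{i_M}|\pi)\le\gamma^2|E|$ for every $x$.*

*Proof.* The conditional laws of pixel $i$ form an exponential family with parameter $\gamma^2\sum_{j\sim i}x_j\in[0,\gamma^2n_i]$. Their variances are at most $(\gamma^2n_i)^{-1}$. So the relative entropy between any two of them is at most $\gamma^2n_i/2$.

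Start a pair $(X,Z)$ with $X^0=x$ and $Z^0\sim\pi$. At an update that is not the last one at its pixel, update $X$ and $Z$ independently. At the last update of each pixel, give both the same value. Let $\mathbb P$ be the law of the pair of paths when this value is drawn from the conditional law for $X$, and let $\mathbb Q$ be the law when it is drawn from the conditional law for $Z$.

In both cases $X^M=Z^M$. This vector has law $\delta_xP_{i_1}\cdots P_{i_M}$ under $\mathbb P$ and law $\pi$ under $\mathbb Q$. By the chain rule, the entropy in question is at most $H(\mathbb P|\mathbb Q)\le\sum_i\gamma^2n_i/2=\gamma^2|E|$. $\square$

The passage from covariance to entropy below is the localization scheme of Chen and Eldan [8]. Bauerschmidt and Dagallier [3] used the inequality of [9] in a similar way for the Ising model.

*Proof of Theorem 3.* The covariance bound is Lemma 6. For the rest we use the coordinates $\xi:=D^{1/2}h$, in which the quadratic form of $\pi_{grey}$ has unit diagonal.

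Assume $H(\mu|\pi)<\infty$. Let $Y_t:=t\xi+B_t$, with $B$ an independent Brownian motion. Let $\pi_t$ and $\mu_t$ be $\pi$ and $\mu$ reweighted by $e^{Y_t\cdot\xi-t|\xi|^2/2}$. These are the conditional laws of $\xi$ given $(Y_s)_{s\le t}$ when $\xi\sim\pi$ and $\xi\sim\mu$ respectively. In its own filtration, $Y$ has the bounded drift $\pi_t[\xi]$ in the first case and $\mu_t[\xi]$ in the second.

Put $\psi(t):=\mathbb E\,H(\mu_t|\pi_t)$, where $\xi\sim\mu$. The chain rule and Girsanov's theorem give
$$\psi(0)-\psi(t)=\frac12\int_0^t\mathbb E\,\big|\mu_s[\xi]-\pi_s[\xi]\big|^2\,ds.$$
Every exponential tilt of $\pi_s$ has covariance of norm at most $\tau$ by Lemma 6, and at most $1/s$ by Brascamp–Lieb. So (2.5) gives $\psi'(s)\ge-\min\{\tau,1/s\}\,\psi(s)$. Since $\int_0^1\min\{\tau,1/s\}\,ds=1+\log\tau$, we obtain
$$H(\mu|\pi)\le e\tau\,\psi(1)\le2e\tau\,\mathbb E\,\mathcal D(\mu_1|\pi_1)\le2e\tau\,\mathcal D(\mu|\pi).$$
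The second inequality is Lemma 7. The third is the chain rule for $(\xi_i,Y_1)$ given the other coordinates, since $Y_1$ has the same law given $\xi$ in both models. Convexity of entropy gives $H(\mu P|\pi)\le H(\mu|\pi)-\mathcal D(\mu|\pi)/N$, and (1.3) follows.

Let $M$ be the first term in (1.4). The first $M$ updates miss some pixel with probability at most $Ne^{-M/N}\le\epsilon/2$. Condition on a sequence that misses none. By Lemma 8 and (1.3), the remaining steps in (1.4) bring the entropy down to $\epsilon^2/2$. Pinsker's inequality then gives (1.4).

Finally, under $\pi_{grey}$ the Dirichlet form of $a\cdot\xi$ is $N^{-1}\sum_ia_i^2\,\mathbb E\,\mathrm{Var}(\xi_i\,|\,\xi_j,\ j\ne i)\le|a|^2/N$. The Dirichlet form of $\xi_1$ is also at most $\mathrm{Var}(\xi_1)/N$. These test functions bound the gap by $1/(\tau N)$. $\square$

## 4. From the maximum of the free field to covariance

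Throughout this section $\ell\ge\ell_0$, where $\ell_0$ is a large constant depending on $d$. Let $B_L:=\{i\in\mathbb Z^d:|i|_\infty<L\}$. For a box $B$, let $\Delta_B$ be the Laplacian with zero boundary values. The *free field* on $B$ is $\phi\sim Normal(0,\Delta_B^{-1})$.

Write $\mathcal E(v)$ for the sum of $(v_i-v_j)^2$ over all edges, and $\mathcal E_Q(v)$ for the sum over edges inside $Q$. The function
$$\eta_L(i):=\min\{1,(2-|i|_\infty/L)_+\}$$
equals $1$ on $B_L$, vanishes off $B_{2L}$, and has $\mathcal E(\eta_L)\asymp L^{d-2}$.

For the free field on $B_{2L}$ define
$$Z(s):=\mathbb P\big[\,|\phi_i+s|\le\ell\text{ for all }i\in B_L\big],\qquad\theta_L:=-(\log Z)''(0)=-\frac{Z''(0)}{Z(0)}.$$
The number $\theta_L$ measures how strongly the walls in one block resist a constant shift. It controls the whole image.

**Lemma 9.** *If $\theta_L>0$ and $n\ge4L+1$, then $\|\Gamma\|\le C(L^2+L^d/\theta_L)$ on $\{1,\dots,n\}^d$.*

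*Proof.* By Lemma 6 we may take $\kappa=0$. Write $B=B_{2L}$, and let $\Sigma_0$ be the covariance of the free field on $B$ conditioned on $|\phi_i|\le\ell$ for $i\in B_L$.

Consider the convex function $v\mapsto-\log\mathbb P[\,|\phi_i+v_i|\le\ell\text{ on }B_L]$. By the Gaussian shift formula, its Hessian at $0$ is
$$K=\Delta_B-\Delta_B\Sigma_0\Delta_B .$$
Thus $0\preceq K\preceq\Delta_B$, the entries of $K$ vanish outside $B_L\times B_L$, and $\mathbf 1^TK\mathbf 1=\theta_L$. Expanding $(\Sigma_0^{-1}-\Delta_B)\Sigma_0(\Sigma_0^{-1}-\Delta_B)\succeq0$ gives
$$\Sigma_0^{-1}\succeq\Delta_B+K. \tag{4.1}$$

Partition the image into boxes $Q$ with sides between $4L+1$ and $8L+2$. In each, place a translate of $B$ together with its outer boundary, and let $K_Q$ be the corresponding translate of $K$. On $Q$ write $v=\bar v\mathbf 1+w$, where $w$ has mean zero. The Poincaré inequality gives $\sum_Qw_i^2\le CL^2\mathcal E_Q(v)$. With $\eta$ the translate of $\eta_L$,
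$$w^TK_Qw=(\eta w)^TK_Q(\eta w)\le\mathcal E(\eta w)\le C\mathcal E_Q(v).$$
Also $\theta_L\bar v^2\le2v^TK_Qv+2w^TK_Qw$. Hence
$$\sum_{i\in Q}v_i^2\le C(L^2+L^d/\theta_L)\big(\mathcal E_Q(v)+v^TK_Qv\big). \tag{4.2}$$

Let $\mathcal I$ be the union of the translates of $B$, and let $\mathcal O$ be its complement. Put $J:=-\Delta_{\mathcal{IO}}\ge0$, let $\bar\Sigma$ be the direct sum of the copies of $\Sigma_0$, and set
$$\tilde\Delta:=\begin{pmatrix}\bar\Sigma^{-1}&-J\\-J^T&\Delta_{\mathcal{OO}}\end{pmatrix}.$$
By (4.1), $\tilde\Delta\succeq\Delta+\sum_QK_Q$. So (4.2) shows that $\tilde\Delta\succ0$ and $\|\tilde\Delta^{-1}\|\le C(L^2+L^d/\theta_L)$. Since $\Gamma\ge0$, it remains to prove that $a^T\Gamma a\le a^T\tilde\Delta^{-1}a$ for $a\ge0$.

Let $\Sigma$ be the conditional covariance of $h_{\mathcal I}$ given $h_{\mathcal O}$. The boundary values and the additional walls are convex single-site terms, so $0\le\Sigma\le\bar\Sigma$ by Lemma 6. The negative log-density of $h_{\mathcal O}$ has Hessian $S:=\Delta_{\mathcal{OO}}-J^T\Sigma J$. The gradient of $\mathbb E[a\cdot h\,|\,h_{\mathcal O}]$ is $r:=a_{\mathcal O}+J^T\Sigma a_{\mathcal I}$.

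Define $\bar S$ and $\bar r$ by the same formulas with $\bar\Sigma$ in place of $\Sigma$. Then $\bar S\succ0$, being a Schur complement of $\tilde\Delta$. Moreover $0\le r\le\bar r$ and $v^TSv\ge|v|^T\bar S|v|$, where $|v|$ is taken entrywise. Consequently $S\succ0$ and
$$r^TS^{-1}r=\sup_v\,(2r\cdot v-v^TSv)\le\bar r^T\bar S^{-1}\bar r.$$
The conditional variance formula and Brascamp–Lieb now give
$$a^T\Gamma a\le a_{\mathcal I}^T\bar\Sigma a_{\mathcal I}+\bar r^T\bar S^{-1}\bar r=a^T\tilde\Delta^{-1}a.\qquad\square$$

In dimension two we use the theorem of Bramson and Zeitouni [4]. In our normalization it says that the maximum of the free field on $B_L$, minus
$$a_L:=\sqrt{2/\pi}\,\big(\log L-\tfrac38\log\log L\big),$$
is tight. It follows that for some $C_0$ and all large $L$, the free field on $B_{2L}$ satisfies
$$\mathbb P\Big[\max_{B_{2L}}|\phi|\le a_L+C_0\Big]\ge0.9,\qquad\mathbb P\Big[\max_{B_L}\phi>a_L-C_0\Big]\ge0.4. \tag{4.3}$$
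For the second bound, write $\phi$ on $B_L$ as the free field of $B_L$ plus an independent centred Gaussian field. At the maximizer of the former, the latter is nonnegative with probability at least $\frac12$.

Let $L_*$ be the largest integer with $a_{L_*}+C_0\le\ell-1$. Then
$$\ell\le a_{L_*}+C_0+2,\qquad L_*^2\asymp\ell^{3/4}e^{\ell\sqrt{2\pi}}\asymp\Xi. \tag{4.4}$$

**Lemma 10.** *If $n\ge C\sqrt\Xi$, then $\|\Gamma\|\le C\,\Xi$.*

*Proof for $d=2$.* Take $L=L_*$ and $\eta=\eta_L$. By Lemma 9 it suffices to show that $\theta_L\ge c$. With $s_0:=2C_0+2$, (4.3) and (4.4) give $Z(0)-Z(s_0)\ge0.3$.

Write $\phi=\zeta\eta+\phi^\perp$, where $\zeta:=\eta^T\Delta_{B_{2L}}\phi/\mathcal E(\eta)$. Then $\zeta$ is independent of $\phi^\perp$ and has variance $v=1/\mathcal E(\eta)\asymp1$. The function $z\mapsto\mathbb P[\,|z+\phi_i^\perp|\le\ell\text{ on }B_L]$ is even, log-concave, at most $1$, and tends to $0$. So it equals $\omega([\,|z|,\infty))$ almost everywhere, for a measure $\omega$ on $[0,\infty)$ of mass at most $1$. Therefore
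$$Z(s)=\int\mathbb P[\,|\zeta+s|\le a]\,\omega(da),\qquad -Z''(0)=\int\frac{2a}v\,\varphi_v(a)\,\omega(da).$$

The difference $\mathbb P[|\zeta|\le a]-\mathbb P[|\zeta+s_0|\le a]$ is at most $1$, and it is at most $0.1$ for $a$ outside a fixed interval $[c,C]$. Hence $\omega([c,C])\ge0.2$, and $\theta_L\ge-Z''(0)\ge c$.

*Proof for $d\ge3$.* Put $p:=e^{-\ell^2/2g}$, so that $\Xi\asymp1/(\ell p)$. Take $L:=\lceil p^{-1/d}\rceil$. Then $L^2\le C\,\Xi$, and by Lemma 9 it suffices to show that $\theta_L\ge c\ell$.

Let $G=\Delta_{B_{2L}}^{-1}$. We use standard Green function estimates [15]. For $i\in B_L$ we have $G_{ii}=g-O(L^{2-d})$, so $\varphi_{G_{ii}}(\ell)\asymp p$. Let
$$R_i(s):=\mathbb P\big[\,|\phi_j+s|\le\ell\text{ for all }j\in B_L\setminus\{i\}\ \big|\ \phi_i+s=\ell\,\big].$$
Differentiating the limits of integration and using symmetry, we get
$$Z'(s)=\sum_{i\in B_L}\big[\varphi_{G_{ii}}(\ell+s)R_i(-s)-\varphi_{G_{ii}}(\ell-s)R_i(s)\big].$$
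Hence
$$-Z''(0)=2\sum_{i\in B_L}\varphi_{G_{ii}}(\ell)\Big[\frac\ell{G_{ii}}R_i(0)+R_i'(0)\Big]. \tag{4.5}$$

Given $\phi_i+s=\ell$, the variable $\phi_j+s$ has variance in $[1/(2d),g]$ and mean $\alpha_j\ell+(1-\alpha_j)s$. Here $\alpha_j=G_{ij}/G_{ii}$ is the probability that a random walk from $j$ hits $i$ before leaving the box. By transience $\alpha_j\le1-c$, and also $\alpha_j\le C|i-j|^{2-d}$.

Put $\beta_j:=e^{-(1-\alpha_j)^2\ell^2/2g}$. At $s=0$, the conditional density of $\phi_j$ at $\pm\ell$ is at most $C\beta_j$, and the conditional probability of $|\phi_j|>\ell$ is at most $C\beta_j/\ell$. Separating $|i-j|\le\ell^2$ from $|i-j|>\ell^2$ gives
$$\sum_{j\in B_L\setminus\{i\}}\beta_j\le C\ell^{2d}e^{-c\ell^2}+CL^dp\le C.$$
So $R_i(0)\ge1-C/\ell$ and $|R_i'(0)|\le C$. By (4.5), $\theta_L\ge-Z''(0)\ge cL^dp\,\ell\ge c\ell$. $\square$

The matching lower bound is already visible in a single box.

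**Lemma 11.** *There is an integer $R\asymp\sqrt\Xi$ with the following property. If a translate $B$ of $B_{2R}$ lies in the image together with its outer boundary, then*
$$\sum_{i,j\in B}\Gamma_{ij}\ge c\,|B|\min\{1/\kappa,\Xi\}.$$
*For $\kappa=0$ the same bound holds for $\Gamma^B$.*

*Proof.* Let $A=\Delta_B+\kappa I$ and $\mathcal N=Normal(0,A^{-1})$. Let $\nu$ be $\mathcal N$ conditioned on $[-\ell,\ell]^B$, and let $S_B:=\sum_{i\in B}h_i$. The measure $\nu$ is $\pi_{grey}$ conditioned on $h=0$ outside $B$. By Lemma 6 it is enough to bound $\mathrm{Var}_\nu(S_B)$ from below.

For $d=2$ take $R=L_*$ and $s=1$. For $d\ge3$ take $R=\lceil\sqrt\Xi\,\rceil$ and $s=1/\ell$. Let $\Omega:=[-\ell+s,\ell-s]^B$. We claim that
$$-\log\mathcal N(\Omega)\le Cs^2R^{d-2}.$$
By Anderson's inequality, decreasing the covariance of a centred Gaussian increases the probability of a symmetric convex set. So we may check the claim with $\kappa=0$. For $d=2$ it is (4.3). For $d\ge3$, Šidák's inequality $\mathcal N(\Omega)\ge\prod_i\mathcal N(|h_i|\le\ell-s)$ gives the bound $CR^dp/\ell\le Cs^2R^{d-2}$.

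Let $\eta$ be the translate of $\eta_R$, and let $\mu$ be $\mathcal N(\cdot\,|\,\Omega)$ shifted by $s\eta$. It is supported in $[-\ell,\ell]^B$, and $\mu[S_B]\ge csR^d$. Since $\Omega$ is symmetric,
$$H(\mu|\nu)\le H(\mu|\mathcal N)=\tfrac12s^2\eta^TA\eta-\log\mathcal N(\Omega)\le Cs^2R^d(\kappa+R^{-2}).$$
By Lemma 6, (2.5) applies to $S_B$ with $\lambda=\mathrm{Var}_\nu(S_B)$. It gives $\mathrm{Var}_\nu(S_B)\ge cR^d/(\kappa+R^{-2})$. $\square$

## 5. From covariance to mixing time and mass

*Proof of Theorem 2.* Lemma 10 gives $\|\Gamma\|\le C\,\Xi$ for $\ell\ge\ell_0$. The bound extends to $\frac12\le\ell\le\ell_0$, because narrowing the walls decreases $\Gamma$ by Lemma 6. Brascamp–Lieb gives $\|\Gamma\|\le1/\kappa$. Since $D\preceq(2d+\kappa)I$, we obtain $\tau\le CT$. The upper bound now follows from (1.4).

For the lower bound, start the sampler for $\pi_{grey}$ at $h=\ell\mathbf 1$. At time $\lfloor\frac12N\log N\rfloor$, some pixel is still equal to $\ell$ with probability tending to $1$, and this event has stationary probability $0$. This settles the case of bounded $T$. We may therefore assume that $T$ is large, and in particular that $\ell\ge\ell_0$.

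Choose at least $cN/R^d$ disjoint boxes $B$ as in Lemma 11. Each sum $S_B$ has mean zero, variance at least $cT|B|\ge|B|$, and Dirichlet form at most $|B|/N$. The operator $P$ is positive semidefinite on $L^2(\pi_{grey})$, so Jensen's inequality for its spectral measure gives
$$\langle S_B,P^tS_B\rangle\ge|B|\Big(1-\frac C{TN}\Big)^t.$$
The matrix $(\langle h_i,P^th_j\rangle)_{i,j}$ is positive semidefinite, and the vectors $|B|^{-1/2}\mathbf 1_B$ are orthonormal. Hence
$$\sum_i\langle h_i,P^th_i\rangle\ge cNR^{-d}e^{-Ct/(TN)}.$$

The sampler is monotone and symmetric under $h\mapsto-h$, so $|P^th_i|\le P^th_i(\ell\mathbf 1)$ everywhere. For $f:=\sum_in_ih_i$ it follows that
$$P^tf(\ell\mathbf 1)\ge c\,\ell^{-1}NR^{-d}e^{-Ct/(TN)}. \tag{5.1}$$

To bound the variance we use the coupling of [12]: two copies update the same pixel with the same quantile. The two conditional laws at $i$ are stochastically ordered, and their means differ by at most $n_i^{-1}\sum_{j\sim i}|h_j-h_j'|$. So the distance $\sum_in_i|h_i-h_i'|$ does not increase in expectation, and every $P^sf$ is $1$-Lipschitz for it.

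One update moves the chain by at most $4d\ell$ in this distance. Summing the conditional variances of the martingale $s\mapsto P^{t-s}f(h^s)$ gives $\mathrm{Var}(f(h^t))\le(4d\ell)^2t$. In equilibrium, $f$ has mean $0$ and variance at most $CTN$.

Take $t=\lfloor c_1TN\log N\rfloor$ with $c_1$ small. If $n\ge C\,\Xi^C$, then the right side of (5.1) is at least $N^{0.9}$, and both variances are at most $N^{1.1}$. By Chebyshev's inequality, the total variation distance at time $t$ is at least $1-8N^{-0.7}>\frac14$. $\square$

*Proof of Theorem 4.* Here $\kappa=0$. By Lemma 6, $\Gamma^B$ increases with $B$. So $\Gamma^\infty$ exists and has the symmetries of the lattice. Lemmas 6 and 10, together with Brascamp–Lieb, give
$$\Gamma^B\preceq C\,\Xi\,I,\qquad\Gamma^B\preceq\Delta_B^{-1}. \tag{5.2}$$

*Lower bound on the mass.* With smooth walls $W$ as in the proof of Lemma 6, integration by parts gives $\mathbb E[(\Delta_Bh)_ih_j]=\delta_{ij}-\mathbb E[W'(h_i)h_j]$. This is at most $\delta_{ij}$ by FKG. In the limit we get $\Delta_B\Gamma^B\le I$, and by transposition $\Gamma^B\Delta_B\le I$.

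Let $B=B_{2L}$, $\eta=\eta_L$ and $u:=\Gamma^B\Delta_B\mathbf 1$. The vector $\Delta_B\mathbf 1$ is nonnegative and vanishes except next to the boundary. So $u\ge0$, and $u$ is subharmonic on $B_L$. Since $1-\eta$ is nonnegative and vanishes on $B_L$, Cauchy–Schwarz and (5.2) give
$$\sum_{i\in B_L}u_i\le\mathbf 1_{B_L}^T\Gamma^B\Delta_B\,\eta\le(C\,\Xi L^d)^{1/2}\,\mathcal E(\eta)^{1/2}\le C\sqrt\Xi\,L^{d-1}.$$
The mean value inequality for subharmonic functions gives $u_0\le C\sqrt\Xi/L$. Fix $L\asymp\sqrt\Xi$ with $u_0\le\frac12$.

Now work in a larger box. By Lemma 6, the derivative of $\mathbb E[h_0\,|\,h_{B^c}]$ in a boundary value $h_l$ is at most $w_l:=\sum_{k\in B,\,k\sim l}\Gamma^B_{0k}$. These weights sum to $u_0$. Thus $\sum_lw_lh_l-\mathbb E[h_0\,|\,h_{B^c}]$ is increasing. Applying FKG and passing to the limit, we obtain the Simon–Lieb inequality [20, 16]
$$\Gamma^\infty_{0j}\le\sum_lw_l\,\Gamma^\infty_{lj},\qquad j\notin B.$$
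Iteration gives $\Gamma^\infty_{0j}\le\ell^2\,2^{-\lfloor|j|_\infty/(2L)\rfloor}$. Hence $\mathfrak m\ge c\,\Xi^{-1/2}$.

*Upper bound on the mass.* This is a standard reflection argument. Let $\chi_r:=\sum_{j:\,j_1=r}\Gamma^\infty_{0j}$, and let $F_r$ be the sum of $h$ over $\{r\}\times\{-k,\dots,k\}^{d-1}$. In a large centred box and for $r\ge1$, the variables $F_r$ and $F_{-r}$ are independent and identically distributed given the hyperplane $j_1=0$. Therefore
$$\mathbb E[F_0F_r]^2\le\mathbb E[F_0^2]\ \mathbb E[F_rF_{-r}].$$
Letting the box and then $k$ grow, we get $\chi_r^2\le\chi_0\chi_{2r}$. Iterating along $r,2r,4r,\dots$ yields $\chi_r\le\chi_0e^{-\mathfrak m|r|}$.

The Fourier transform $\hat\Gamma$ of $j\mapsto\Gamma^\infty_{0j}$ is continuous. By (5.2) it satisfies $\hat\Gamma(q)\le C\min\{\Xi,|q|^{-2}\}$ on $[-\pi,\pi]^d$. Hence
$$\chi_0=\frac1{2\pi}\int_{-\pi}^{\pi}\hat\Gamma(q_1,0,\dots,0)\,dq_1\le C\sqrt\Xi.$$
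Lemma 11 gives $\sum_r\chi_r\ge c\,\Xi$. So $c\,\Xi\le C\sqrt\Xi/(1-e^{-\mathfrak m})$, and $\mathfrak m\le C\,\Xi^{-1/2}$ for large $\ell$. $\square$

*Remark.* The argument first removes the data, by Lemma 6, and then measures the restoring effect of the walls on a block. A one-step coupling sees only their effect on one pixel with its neighbours held fixed, which can be as small as $e^{-c\gamma^2}$. In two dimensions the walls act through fluctuations on all scales up to $L_*$, the size at which the maximum of the free field reaches them. The number of sweeps needed to relax is of order $L_*^2$, and the factor $\gamma^{3/4}$ comes from the $\log\log$ term in that maximum.

Theorem 3 holds on every graph, but we have evaluated $\tau$ only for large nearest-neighbour lattices, and we have not identified the constants in Theorems 2 and 4. The proof of Lemma 5 uses the quadratic interaction between neighbours, so edge-preserving priors would need a different comparison.
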